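# The image of a learning algorithm in Vapnik's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hole's version of Vapnik's theorem charges a learning algorithm only for its image, ie. for the sets it can produce while the target is held fixed. We ask how small the images can be made by a good choice of algorithm, and answer this for perceptrons with margin $\gamma$ in dimension $N$. For $\gamma\ge 1/\sqrt2$, every image can be a single set. For $0<\gamma<1/\sqrt2$, the least attainable VC dimension is $\log_2N+O(\log\log N)$.

## 1. Introduction

Hole [10] stated Vapnik's theorem on relative deviations [16] for a map $\phi$ which assigns a set to each sample $x\in X^m$ and each outcome $\sigma\in S$ of a random experiment. Under measurability conditions, his theorem 1 gives

$$\Pr\left\{\frac{\hat P_x(\phi(x,\sigma))-P(\phi(x,\sigma))}{\sqrt{1-P(\phi(x,\sigma))}}>\delta\right\}<2\,\Delta_{\phi(X^m\times S)}(2m)\,e^{-m\delta^2/4} \tag{1}$$

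for $0<\delta<1$ and $m\ge4/\delta^2$. In learning, $\phi(x,\sigma)$ is the region where the learned function is correct. The image $\phi(X^m\times S)$ then belongs to one algorithm and one target, and it can be far smaller than the function class, by which it is replaced in the learning corollaries of [10]. How much can be gained by designing the algorithm so that all its images are small?

The natural test case is the perceptron with margin $\gamma$ in $\mathbf R^N$. The function class has VC dimension $N$, although the number of examples needed for learning does not depend on $N$. We determine how much of this gap (1) can close. For $\gamma\ge1/\sqrt2$, it closes all of it. For $\gamma<1/\sqrt2$, every algorithm which beats guessing by a fixed amount has an image of VC dimension at least $\log_2N-O(\log\log N)$, whatever kind of functions it outputs (theorem 2). There is also an algorithm whose images have only $O(N)$ members (theorem 3). So the smallest sample length which (1) can certify, for any algorithm, is of order $\log N$.

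Images at a fixed target have been used for upper bounds in [7] and [14]. The closest lower bounds I know of are the following. Alon, Hanneke, Holzman and Moran [1] constructed a learnable class of partial functions for which the outputs of any algorithm, *pooled over all targets*, have infinite VC dimension. They asked whether perceptrons with margin extend to a class of total functions of bounded VC dimension. Blondal et al. [4] proved that the Littlestone dimension of such an extension is unbounded, and that the number of likely outputs of an algorithm must grow linearly with $N$. Neither fact bounds the VC dimension from below. Moreover, pooling the targets changes the problem, as the case $\gamma\ge1/\sqrt2$ shows (section 5). Nagarajan and Kolter [12] showed that uniform convergence can fail for particular algorithms, even when unlikely samples are discarded. Here all algorithms are treated, and all samples are kept, as in (1).

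The proof rests on theorem 1, which says that a correlation on the discrete cube can be reversed, at a small cost in entropy, without a class of small VC dimension noticing it. For rectangles, statements of this kind follow from reverse hypercontractivity [11]. Lemma 1 uses a coordinatewise localization in the spirit of [6], and lemma 2 adapts the idea of removing dependence by conditioning on a few observations [15]. The upper bound combines random projections [2] [5] with Newman's method for saving random bits [13].

## 2. Notation

For a sample $x$ of length $m$, the fraction of its points lying in the set $r$ is written $\hat P_x(r)$. The growth function of a class $H$ is $\Delta_H$, and its VC dimension is $\mathrm{VC}(H)$. The *dual* of $H$ consists of the sets $\{h\in H\mid y\in h\}$, one for each point $y$. We put $\operatorname{sgn}0=1$. Three known facts will be used. In each of them, $\mathrm{VC}(H)\le d$ and $d\ge1$.

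(A) The dual of $H$ has VC dimension less than $2^{d+1}$ [3].

(B) On a finite probability space, and for $0<\rho\le1$, there are at most $e(d+1)(2e/\rho)^d$ members of $H$ such that every member of $H$ differs from one of them on a set of probability at most $\rho$ [9].

(C) For an independent sample $x$ of length $m$ from $P$, we have $\mathrm E\sup_{h\in H}|\hat P_x(h)-P(h)|\le C_0\sqrt{d/m}$, where $C_0$ is an absolute constant [8]. We need this only for finite and for semialgebraic classes.

The mean of a function $g$ under a probability measure $\pi$ is written $\pi(g)$. Relative entropy, with natural logarithms, is written $D(\pi\|\pi')$. It is jointly convex, obeys the chain rule, and does not increase on passing to marginals. For every event $B$,

$$D(\pi\|\pi')\ge\pi(B)\ln(1/\pi'(B))-\ln2. \tag{2}$$

If $U$ is the uniform measure on a cube $\{-1,1\}^n$ with coordinates $u_i$, then subadditivity of entropy and Pinsker's inequality give

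$$\sum_i\mu(u_i)^2\le2D(\mu\|U). \tag{3}$$

The letters $c$ and $C$ stand for positive constants, which may change from line to line.

## 3. Basic results

Let $Q=\{-1,1\}^n$. For $u,y\in Q$ and $t\in(-1,1)$, put

$$u\cdot y=\frac1n\sum_{i=1}^nu_iy_i,\qquad \pi_t(u,y)=4^{-n}\prod_{i=1}^n(1+tu_iy_i).$$

Under $\pi_t$ the pairs $(u_i,y_i)$ are independent, with correlation $t$. By Hoeffding's inequality,

$$\pi_b\{u\cdot y\le a\}\le e^{-(b-a)^2n/2}\qquad\text{for }a<b. \tag{4}$$

Let $d\ge1$. A function $g:Q\times Q\to[0,1]$ is called a *$d$-kernel* if

$$g(u,y)=\kappa_u\{h\in H\mid y\in h\},$$

where $H$ is a class of subsets of $Q$ with $\mathrm{VC}(H)\le d$, and each $\kappa_u$ is a probability measure on $H$. The kernel is *pure* if each $\kappa_u$ is a point mass. Fixing the values of $u$ and $y$ on a set of coordinates leaves a $d$-kernel on a smaller cube, which is pure if $g$ is.

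Throughout this section, $g$ is a $d$-kernel, $0<\eta<1$, and $k=2^{d+1}$. *If $g$ is pure, all the statements also hold with $k=d$.* Measures are always probability measures.

**Lemma 1.** *Let $0\le t<1$, and let $\mu,\nu$ be measures on $Q$. There is a measure $\pi$ on $Q\times Q$ with $|\pi(g)-(\mu\times\nu)(g)|\le\eta$ and*

$$D(\pi\|\pi_t)\le C\,\big[D(\mu\times\nu\|\pi_0)+k\ln2n\big],$$

*where $C$ depends only on $t$ and $\eta$.*

**Lemma 2.** *Let $\pi$ be a measure on $Q\times Q$. There is a random product measure $\mu_Z\times\nu_Z$, taking finitely many values, with $|\mathrm E(\mu_Z\times\nu_Z)(g)-\pi(g)|\le\eta$ and*

$$\mathrm E\,D(\mu_Z\times\nu_Z\|\pi_0)\le Cd\,D(\pi\|\pi_0),$$

*where $C$ depends only on $\eta$.*

The proofs are in the two appendices. Lemma 1 creates correlation, but it must start from a product measure. Lemma 2 supplies one, so that the step can be repeated.

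**Theorem 1.** *Let $0<b<1$, and let $j$ be an integer with $(1+b)/(1-b)<2^j$. There is a measure $\pi$ on $Q\times Q$ such that*

$$|\pi(g)-\pi_{-b}(g)|\le\eta\qquad\text{and}\qquad D(\pi\|\pi_b)\le Cd^{\,j-1}k\ln2n,$$

*where $C$ depends only on $b$, $j$ and $\eta$.*

*Proof.* Suppose that $-1<s\le t<s+1-|s|$. We claim that for every measure $\pi$ there is a measure $\pi'$ with

$$|\pi'(g)-\pi(g)|\le\eta/j,\qquad D(\pi'\|\pi_t)\le C\,\big[d\,D(\pi\|\pi_s)+k\ln2n\big], \tag{5}$$

where $C$ depends only on $s$, $t$ and $\eta/j$.

First let $s=0$. Apply lemma 2, and then apply lemma 1 to each $\mu_Z\times\nu_Z$, both with tolerance $\eta/(2j)$. The average of the resulting measures satisfies (5), by convexity.

For general $s$, write $t=s+(1-|s|)\tau$ with $0\le\tau<1$. Let $p_0$ be the law of a pattern $\omega\in\{1,-1,*\}^n$ whose entries are independent, with probabilities $|s|/2$, $|s|/2$ and $1-|s|$. Where $\omega_i\ne*$, put $u_i=\omega_i$ and $y_i=\omega_i\operatorname{sgn}s$. If the starred coordinates are drawn from $\pi_0$, then $(u,y)$ has law $\pi_s$. If they are drawn from $\pi_\tau$, it has law $\pi_t$.

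Multiply the first of these two joint laws of $(\omega,u,y)$ by $\pi(u,y)/\pi_s(u,y)$. Then $(u,y)$ gets the law $\pi$. Let $p$ be the new law of $\omega$, and let $\pi^\omega$ be the new conditional law of the starred coordinates. By the chain rule,

$$D(\pi\|\pi_s)=D(p\|p_0)+\sum_\omega p(\omega)D(\pi^\omega\|\pi_0).$$

For each $\omega$ containing a star, apply the case already proved to $\pi^\omega$, with $\tau$ in place of $t$ and with the kernel obtained by fixing the other coordinates. Call the result $\tilde\pi^\omega$. If there is no star, nothing is changed. Now draw $\omega$ from $p$ and the starred coordinates from $\tilde\pi^\omega$, and let $\pi'$ be the law of $(u,y)$. The mean of $g$ has moved by at most $\eta/j$. Comparison with the second joint law gives

$$D(\pi'\|\pi_t)\le D(p\|p_0)+\sum_\omega p(\omega)D(\tilde\pi^\omega\|\pi_\tau),$$

and (5) follows.

Finally, choose $-b=t_0<t_1<\dots<t_j=b$ so that the numbers $1+t_i$ form a geometric progression. Its ratio is less than 2. The condition $t<s+1-|s|$ reads $1+t<2(1+s)$ for $s\le0$, and $t<1$ for $s\ge0$, so (5) applies to each consecutive pair. Start from $\pi=\pi_{-b}$. After the first step the relative entropy is at most $Ck\ln2n$, and each later step multiplies this bound by at most $Cd$. ■

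**Corollary 1.** *Let $b$ and $j$ be as in theorem 1, and let $0<a<b$ and $\epsilon\ge0$. Assume that $g(u,y)\le\epsilon$ whenever $u\cdot y>a$, and that $\pi_{-b}(g)\ge\epsilon+2\eta$. Then*

$$d^{\,j-1}k\ge\frac{cn}{\ln2n},$$

*where $c$ depends only on $a$, $b$, $j$ and $\eta$.*

*Proof.* Take $\pi$ from theorem 1, and let $B=\{u\cdot y\le a\}$. Then $\epsilon+\eta\le\pi(g)\le\epsilon+\pi(B)$, so $\pi(B)\ge\eta$. By (2) and (4),

$$\eta(b-a)^2n/2\le D(\pi\|\pi_b)+\ln2\le(C+1)\,d^{\,j-1}k\ln2n.\quad■$$

## 4. Applications to learning

Let $X$ be the unit sphere in $\mathbf R^N$, $N\ge2$, and fix a margin $\gamma\in(0,1)$. A *target* is a vector $w\in X$. Its input space and its labels are

$$X_w=\{x\in X\mid|\langle w,x\rangle|>\gamma\},\qquad f_w(x)=\operatorname{sgn}\langle w,x\rangle.$$

An *algorithm of length $m$* is any map which assigns a function $f:X\to\{-1,1\}$ to each list of $m$ labelled points and each $\sigma\in S$. For $x\in X_w^m$, let $\phi_w(x,\sigma)$ be the set of points of $X_w$ at which the function learned from the labelled sample $(x_i,f_w(x_i))_{i\le m}$ agrees with $f_w$. The *image at $w$* is

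$$R_w=\phi_w(X_w^m\times S).$$

This is the class which appears in (1).

We call the algorithm *$\epsilon$-accurate* if the following holds for every target $w$ and every finitely supported measure $P$ on $X_w$: There are a sample $x$ from the support of $P$ and a $\sigma\in S$ with $P(\phi_w(x,\sigma))\ge1-\epsilon$. Any algorithm which always has a positive probability of reaching error at most $\epsilon$ is $\epsilon$-accurate.

For $\gamma<1/\sqrt2$, let $j$ from now on be the least integer with

$$\frac{1+\sqrt2\gamma}{1-\sqrt2\gamma}<2^j.$$

In particular, $j=1$ for $\gamma<1/(3\sqrt2)$.

**Theorem 2.** *Let $0<\gamma<1/\sqrt2$ and $0\le\epsilon<1/2$. Every $\epsilon$-accurate algorithm, of any length, has a target $w$ with*

$$\mathrm{VC}(R_w)\ge\log_2N-j\log_2\log_2N-C,$$

*where $C$ depends only on $\gamma$ and $\epsilon$.*

*Proof.* No target can be singled out in advance, since the algorithm may output $f_w$ whenever this fits the sample. We therefore play two families of targets against each other.

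Put $n=\lfloor N/2\rfloor$, $a=\sqrt2\gamma$ and $\eta=(1/2-\epsilon)/3$. Choose $b\in(a,1)$ with $(1+b)/(1-b)<2^j$. By increasing $C$, we may assume $n$ so large that the right side of (4) is at most $\eta$.

Work in $\mathbf R^{2n}\subseteq\mathbf R^N$, and identify $(y,z)\in Q\times Q$ with the unit vector $(y,z)/\sqrt{2n}$. For $u,v\in Q$, consider the targets

$$w_u=(u,0)/\sqrt n,\qquad w'_v=(0,v)/\sqrt n.$$

Their inner products with the point $(y,z)$ are $u\cdot y/\sqrt2$ and $v\cdot z/\sqrt2$. Let $d$ be the largest VC dimension of an image at one of these targets, or $1$ if that is larger. We may assume $d\le\log_2N$.

Let $A_{uv}$ be the set of points $(y,z)$ such that $u\cdot y$ and $v\cdot z$ are both greater than $a$ or both less than $-a$. This set lies in the input spaces of both $w_u$ and $w'_v$, and the two targets agree on it. Let $F_{uv}$ consist of the restrictions to $Q\times Q$ of the functions learned from samples in $A_{uv}$ with these common labels. Each such function contributes to the images at *both* targets.

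For every measure on $A_{uv}$, some member of $F_{uv}$ has error at most $\epsilon$. By the minimax theorem for finite games, there is a random $f\in F_{uv}$ which errs with probability at most $\epsilon$ at each point of $A_{uv}$. For every $(y,z)\in Q\times Q$, let $G_{uv}(y,z)$ be the probability that this $f$ has $f(y,z)=-1$.

Now draw $(u,y)$ from $\pi_b$ and, independently, $(v,z)$ from $\pi_{-b}$. With probability at least $1-2\eta$ we have $u\cdot y>a$ and $v\cdot z<-a$, so that the two targets demand opposite labels at $(y,z)$. Hence

$$\mathrm E\big[G_{uv}(y,z)\,1_{u\cdot y>a}\big]+\mathrm E\big[(1-G_{uv}(y,z))\,1_{v\cdot z<-a}\big]\ge1-2\eta.$$

One of the two terms is at least $1/2-\eta=\epsilon+2\eta$.

Suppose it is the first. Then we can fix $(u,y)$ with $u\cdot y>a$ such that the function

$$g(v,z)=G_{uv}(y,z)$$

has $\pi_{-b}(g)\ge\epsilon+2\eta$. All the points $(y,z)$, $z\in Q$, belong to $X_{w_u}$ and have label $1$. So each $g(v,\cdot)$ is a mixture of indicators of the sets $\{z\mid(y,z)\notin r\}$ with $r\in R_{w_u}$. Thus $g$ is a $d$-kernel. If $v\cdot z>a$, then $(y,z)\in A_{uv}$, and so $g(v,z)\le\epsilon$.

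Suppose instead it is the second. Then we can fix $(v,z)$ with $v\cdot z<-a$ such that the function

$$g(u,y)=1-G_{uv}(-y,z)$$

has $\pi_{-b}(g)\ge\epsilon+2\eta$. All the points $(-y,z)$, $y\in Q$, belong to $X_{w'_v}$ and have label $-1$, so the image at $w'_v$ makes $g$ a $d$-kernel. If $u\cdot y>a$, then $(-y,z)\in A_{uv}$, and so $g(u,y)\le\epsilon$.

In both cases corollary 1 gives $d^{\,j-1}2^{d+1}\ge cn/\ln2n$. Since $d\le\log_2N$, we obtain $2^d\ge cN/(\log_2N)^j$. ■

The next theorem shows that both the range of $\gamma$ and the leading term are best possible.

**Theorem 3.** *(a) If $\gamma\ge1/\sqrt2$, there is an algorithm of length 1 with $R_w=\{X_w\}$ for all $w$.*

*(b) Let $0<\gamma<1$ and $0<\epsilon<1/2$. For every $m$, there is a deterministic algorithm of length $m$ which has at most $CN$ different outputs, and whose training error is at most $\epsilon/2$ for every target and sample. Here $C$ depends only on $\gamma$ and $\epsilon$.*

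*Proof.* (a) From the example $x_1$, output $x\mapsto\operatorname{sgn}\langle f_w(x_1)x_1,x\rangle$. If $x\in X_w$, the vectors $f_w(x_1)x_1$ and $f_w(x)x$ both make an angle less than $\pi/4$ with $w$. Their inner product is therefore positive, and the output is correct at $x$.

(b) Choose an odd $T$ with $e^{-2T\gamma^2/\pi^2}\le\epsilon/4$. A *seed* is a list $\sigma=(\sigma_1,\dots,\sigma_T)\in X^T$. Put

$$f_{\sigma,w}(x)=\operatorname{sgn}\sum_{i=1}^T\operatorname{sgn}\langle\sigma_i,w\rangle\operatorname{sgn}\langle\sigma_i,x\rangle.$$

As $w$ varies, one seed gives at most $2^T$ functions. Let $x\in X_w$, and let the $\sigma_i$ be independent and uniform on $X$. Each term of the sum equals $f_w(x)$ with probability

$$\frac12+\frac{\arcsin|\langle w,x\rangle|}{\pi}\ge\frac12+\frac\gamma\pi.$$

By Hoeffding's inequality, the set $B_{w,x}$ of seeds with $f_{\sigma,w}(x)\ne f_w(x)$ has probability at most $\epsilon/4$.

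The trace of $B_{w,x}$ on $M\ge N$ seeds is determined by the traces of two halfspaces through the origin on $TM$ points. By Sauer's lemma there are at most $(eTM/N)^{2N}$ such traces. This is less than $2^M$ when $M/N$ exceeds a constant, so the sets $B_{w,x}$ form a class of VC dimension at most $CN$. By (C), there is a list of at most $CN$ seeds of which every $B_{w,x}$ contains at most a fraction $\epsilon/2$.

Let the algorithm minimize the training error over the functions given by these seeds. For any sample from $X_w$, the training error of $f_{\sigma,w}$, averaged over the list, is at most $\epsilon/2$. Hence so is the minimum. ■

Apply (1) with $\delta=\sqrt\epsilon/2$ to the algorithm in (b). For $m\ge16/\epsilon$, its error exceeds $\epsilon$ with probability less than $2CNe^{-\epsilon m/16}$. It is thus $\epsilon$-accurate for a length $m=O(\log N)$, and its images have VC dimension at most $\log_2N+O(1)$. No algorithm can be certified by (1) at a length of smaller order:

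**Corollary 2.** *Let $\gamma$ and $\epsilon$ be as in theorem 2. Every $\epsilon$-accurate algorithm of length $m$ has a target $w$ with*

$$\Delta_{R_w}(2m)\ge\min\{4^m,\;cN/(\log_2N)^j\}.$$

*At this target, the right side of (1) can be less than 1 only if $m\ge4\ln N-O(\ln\ln N)$.*

*Proof.* A class of VC dimension $d$ has at least $2^{\min\{2m,d\}}$ traces on some sample of length $2m$. This gives the first statement. If the right side of (1) is less than 1, then $\Delta_{R_w}(2m)<e^{m/4}<4^m$, which gives the second. ■

Two comments may help in interpreting these results.

*Uniform convergence itself fails.* Let $P$ be uniform on $d$ points shattered by $R_w$. For every sample $x$ from $P$, the image contains a set $r$ with $\hat P_x(r)=1$ and $P(r)\le m/d$. So no sharper inequality holding uniformly over the image can remove the factor $\log N$. On the sphere of an infinite dimensional Hilbert space, restriction to subspaces shows that $d$ can be taken arbitrarily large. The image also contains a set of probability zero, so the a priori knowledge measured by the parameter $\alpha$ in [10] is not available for this $P$.

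*The role of $S$.* Suppose an algorithm draws one random seed and minimizes the training error over its $2^T$ functions. Applying (1) conditionally on the seed then gives a bound independent of $N$, as in the random projection method [2]. Theorem 2 shows that this conditioning cannot be avoided. A bound independent of $N$ can come neither from the full image $\phi(X^m\times S)$ of a randomized algorithm, nor from the image of a deterministic one.

## 5. A variant for consistent algorithms

The algorithm in theorem 3(b) tolerates some training errors. Call an algorithm *consistent* if for every target and sample, some $\sigma$ gives training error zero. For long samples, this requirement forces much larger images.

**Theorem 4.** *Let $0<\gamma<1/\sqrt2$, and put $n=\lfloor\frac12\min\{N,\log_2m\}\rfloor$. If $n\ge C$, then every consistent algorithm of length $m$ has a target $w$ with*

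$$\mathrm{VC}(R_w)\ge c\,(n/\ln n)^{1/j}.$$

*Here $c$ and $C$ depend only on $\gamma$.*

*Proof.* Repeat the construction in the proof of theorem 2 with this $n$ and with $\epsilon=0$, dropping the assumption $d\le\log_2N$. The set $A_{uv}$ has at most $4^n\le m$ points, so one sample can list them all. A single member of $F_{uv}$ is therefore correct on all of $A_{uv}$, and we use it in place of the random $f$. The kernel $g$ is then pure. Corollary 1 with $k=d$ gives $d^{\,j}\ge cn/\ln2n$. ■

**Corollary 3.** *Let $0<\gamma<1/(3\sqrt2)$. Assume that $F$ is a class of functions $X\to\{-1,1\}$ which, for each $w$, has a member agreeing with $f_w$ on $X_w$. Then $\mathrm{VC}(F)\ge cN/\ln N$ for all large $N$.*

*Proof.* There is a consistent algorithm of length $2^N$ with outputs in $F$. Its images have VC dimension at most $\mathrm{VC}(F)$. Apply theorem 4, where now $j=1$. ■

The halfspaces themselves have VC dimension $N$. So the extension asked for in [1] does not exist, and for small margins at most a logarithmic factor can be saved.

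**Remark.** If the outputs are pooled over all targets, the threshold $1/\sqrt2$ disappears. Let $\gamma<1$ and $\epsilon<1/2$, and take $n=N$ and $a=\gamma$, with targets $u/\sqrt n$ and points $y/\sqrt n$. For an $\epsilon$-accurate algorithm, the minimax theorem gives for each $u$ a random output which errs with probability at most $\epsilon$ at each $y$ with $|u\cdot y|>a$. Let $g(u,y)$ be its probability of the value $-1$. For any $b\in(a,1)$ we have $\pi_{-b}(g)\ge1-\epsilon-o(1)$. By corollary 1, the pooled outputs have VC dimension at least $\log_2N-O(\log\log N)$. For $\gamma\ge1/\sqrt2$, the advantage of holding the target fixed in (1) is thus unbounded.

## Appendix 1: Proof of lemma 1

We shall use only that the dual of $H$ has VC dimension at most $k$. For $k=2^{d+1}$ this is (A). If $g$ is pure, consider the transposed function, together with the class of sets $\{u\mid g(u,y)=1\}$, $y\in Q$. The dual of this class has VC dimension at most $d$. The conclusion of the lemma is symmetric in $u$ and $y$, so the case $k=d$ follows as well.

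Put

$$\beta=\sqrt t,\qquad L=\ln\big[e(k+1)(2en/\eta)^k\big]\le Ck\ln2n.$$

For $l=0,\dots,n$ we define two laws $P_l$ and $P_l^0$ of a triple $(I,u,y)$, where $I$ is a list of $l$ distinct coordinates. We call $\omega=(I,u_I,y_I)$ the *history*.

Under $P^0_l$, the list $I$ is uniform, and given $I$, the pair $(u,y)$ has density $\prod_{i\in I}(1+\beta u_iy_i)$ with respect to $\pi_0$. Given the history, the remaining coordinates are then independent and uniform.

The laws $P_l$ are defined recursively, starting from $P_0=\mu\times\nu$. They will have the property that, given the history $\omega$, the pair $(u,y)$ has a product law $\mu_\omega\times\nu_\omega$.

Assume that $P_l$ has been defined, with $l<n$, and fix a history $\omega$ of positive probability. Apply (B) to the dual of $H$, with the measure $\sum_u\mu_\omega(u)\kappa_u$ on $H$ and with $\rho=\eta/n$. We get a map $y\mapsto y^*$ of $Q$ into itself, with at most $e^L$ values, such that

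$$\sum_u\mu_\omega(u)\,|g(u,y)-g(u,y^*)|\le\eta/n\qquad\text{for all }y. \tag{6}$$

For $i\notin I$, let $p_i$ be the mean of $u_i$ under $\mu_\omega$. Let $q_i=q_i(y^*)$ be the conditional mean of $y_i$ given $y^*$ under $\nu_\omega$. Put

$$\xi=\frac{u_i-p_i}{1+|p_i|},\qquad\zeta=\frac{y_i-q_i}{1+|q_i|},\qquad W=1+\beta\xi\zeta,\qquad W^0=1+\beta u_iy_i.$$

Then $|\xi|\le1$ and $|\zeta|\le1$. Also, $\xi$ has mean zero, and $\zeta$ has conditional mean zero given $y^*$. Define

$$P_{l+1}((I,i),u,y)=\frac{1}{n-l}\,P_l(I,u,y)\,W.$$

The same formula with $W^0$ leads from $P_l^0$ to $P^0_{l+1}$.

The factor $W$ is positive, and it has mean 1 in either variable when the other is held fixed. So $P_{l+1}$ is a probability measure, and the laws of $(\omega,u)$ and of $(\omega,y)$ are the same as under $P_l$. Once $\omega$, $i$ and $u_i$ are given, $W$ depends on $y$ alone. Hence the product property holds for the new history too.

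Consider first the mean of $g$. For given $\omega$ and $i$, it changes by the mean of $\beta\xi\zeta\,g(u,y)$ under $\mu_\omega\times\nu_\omega$. The mean of $\xi\zeta\,g(u,y^*)$ is zero, so by (6) the change is at most $\eta/n$ in absolute value. Therefore

$$|P_l(g)-(\mu\times\nu)(g)|\le\eta\qquad\text{for }0\le l\le n. \tag{7}$$

Next, put $D_l=D(P_l\|P_l^0)$. By the product property, $\ln(P_l/P_l^0)$ is the sum of a function of $(\omega,u)$ and a function of $(\omega,y)$. It thus has the same mean under $P_{l+1}$ as under $P_l$, and so

$$D_{l+1}=D_l+\mathrm E\big[W\ln(W/W^0)\big].$$

Here and below, $\mathrm E$ refers to $P_l$, with $i$ chosen uniformly outside $I$. Since $\ln z\le z-1$ and $W^0\ge1-\beta$,

$$W\ln(W/W^0)\le(W-W^0)+\frac{(W-W^0)^2}{1-\beta}.$$

We have

$$\mathrm E(W-W^0)=-\beta\,\mathrm E(p_iq_i)\le\tfrac12\mathrm E(p_i^2+q_i^2).$$

Further, $|\xi-u_i|\le2|p_i|$ and $|\zeta-y_i|\le2|q_i|$, so that $(W-W^0)^2\le8(p_i^2+q_i^2)$. Altogether,

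$$D_{l+1}\le D_l+\frac{9}{1-\beta}\,\mathrm E(p_i^2+q_i^2). \tag{8}$$

Let $U$ be the uniform measure on the coordinates outside $I$, and regard $\mu_\omega$ and $\nu_\omega$ as measures on these coordinates. Conditioning $\nu_\omega$ on $y^*$ raises its relative entropy, on average, by the entropy of $y^*$, which is at most $L$. Since the map $y\mapsto y^*$ does not depend on $i$, inequality (3) gives

$$\sum_{i\notin I}\big[p_i^2+\nu_\omega(q_i^2)\big]\le2\big[D(\mu_\omega\|U)+D(\nu_\omega\|U)+L\big].$$

By the chain rule, the mean of the right side over $\omega$ is at most $2(D_l+L)$. With $M=\lceil18/(1-\beta)\rceil$, inequality (8) now yields

$$D_{l+1}+L\le\Big(1+\frac M{n-l}\Big)(D_l+L),$$

and hence

$$D_l\le(D_0+L)\binom{n+M}{l}\Big/\binom nl.$$

Finally, choose $l$ from the binomial distribution with parameters $(n,\beta)$, draw a triple from $P_l$, and let $\pi$ be the law of $(u,y)$. By (7), the mean $\pi(g)$ is as required. If the triple is drawn from $P^0_l$ instead, each coordinate belongs to $I$ independently with probability $\beta$, so $(u,y)$ has the law $\pi_{\beta^2}=\pi_t$. By convexity,

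$$D(\pi\|\pi_t)\le(D_0+L)\sum_{l=0}^n\binom{n+M}{l}\beta^l(1-\beta)^{n-l}\le\frac{D_0+L}{(1-\beta)^M}.\quad■$$

## Appendix 2: Proof of lemma 2

Let $\mu$ be the law of $u$ under $\pi$, and let $\nu^u$ be the conditional law of $y$ given $u$. With $U$ uniform on $Q$, we have $D(\pi\|\pi_0)=D'+D''$, where

$$D'=D(\mu\|U),\qquad D''=\mathrm E\,D(\nu^u\|U).$$

Put $m=\lceil4C_0^2d/\eta^2\rceil$. Draw $u$ from $\mu$, and then draw an independent sample $Z$ of length $m$ from $\nu^u$. Let $\mu_Z$ be the conditional law of $u$ given $Z$, and let $\nu_Z=\mathrm E[\nu^u\mid Z]$.

Write $\|\nu-\nu'\|=\max_{h\in H}|\nu(h)-\nu'(h)|$. By (C), we have $\mathrm E\|\nu^u-\hat P_Z\|\le\eta/2$. By Jensen's inequality, also $\mathrm E\|\nu_Z-\hat P_Z\|\le\eta/2$. Each $g(u,\cdot)$ is a mixture of indicators of members of $H$, so

$$\big|\mathrm E(\mu_Z\times\nu_Z)(g)-\pi(g)\big|=\big|\mathrm E\big[\nu_Z(g(u,\cdot))-\nu^u(g(u,\cdot))\big]\big|\le\mathrm E\|\nu_Z-\nu^u\|\le\eta.$$

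The joint law of $(u,Z)$ has relative entropy $D'+mD''$ with respect to the uniform measure on $Q^{m+1}$. Applying the chain rule with $Z$ first, we get $\mathrm E\,D(\mu_Z\|U)\le D'+mD''$. Convexity gives $\mathrm E\,D(\nu_Z\|U)\le D''$. Adding the two,

$$\mathrm E\,D(\mu_Z\times\nu_Z\|\pi_0)\le(m+1)\,D(\pi\|\pi_0)\le Cd\,D(\pi\|\pi_0).\quad■$$
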